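# Bootstrap Risk Control for Non-Convergent Policies and Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Prinster, Saria and Liu (2026) certify policies during online learning with a Sinkhorn-weighted risk estimate and a Gaussian multiplier bootstrap. Their validity theorem is asymptotic. It requires fixed candidates, and logging policies that converge inside a finite-dimensional affine family. We show that their bootstrap can undercover when the logging policies do not converge, and we correct its scores in closed form. We then prove a finite-sample bound on the coverage error that contains their theorem as a special case. The logging policies may track an arbitrary deterministic path, and both they and the candidates may deviate from their references, depending on the data, along $N$ features. If $\Delta$ is the mean squared deviation and the number of candidates is fixed, coverage is asymptotically exact when $\Delta\log N\to0$. This condition cannot be weakened. Finally, we give a rejection filter under which the theorem applies to the candidates of any learner, with no convergence, stability or complexity assumption. For Lipschitz selection rules, the filter costs a vanishing fraction of the interactions.

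## 1 Introduction

A decision system that keeps learning after deployment must be checked after every update. A common design trains on part of the incoming data, bounds the risk of each new candidate policy on the rest, and deploys a candidate whose bound is below a tolerance.

Guo et al. [1] compute such bounds from Sinkhorn weights and calibrate them jointly with a multiplier bootstrap. Their main theorem says that the simultaneous coverage tends to exactly $1-\delta$, so the bounds avoid the slack of concentration inequalities. Two features of online learning lie outside that theorem: (1) the logging policies may never *settle*, and (2) the candidates are *learned*.

The first difficulty is that the Sinkhorn scaling factors are estimated from the data. Their error is negligible when the logging policies converge, but in general it contributes at first order. We account for it with corrected bootstrap scores. Theorem 1 bounds the resulting coverage error, and Theorem 2 shows that its restriction on feedback is sharp.

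The second difficulty is that splitting the data does not make the candidates independent of the calibration set. Calibration decides what is deployed, and the deployed policy generates the next training data. A learner can use this channel to push the probability of an unsafe deployment close to one (Proposition 2). We close the channel by rejection sampling. Theorem 3 then gives asymptotically exact bounds of width $\tilde O(t^{-1/2})$ for every learner.

## 2 Preliminaries and Related Work

### 2.1 Online Policy Learning and Risk Control

A record $O=(X,A,L)$ consists of a context $X\sim\nu$, an action in a finite set $\mathcal A$, and a loss $L\in[0,1]$ whose law given $(X,A)$ is fixed. Rewards may be carried along but play no role in calibration. For a policy $\pi$, write $\pi(O)=\pi(A\mid X)$, and define
$$\mu[h]=\int\sum_{a\in\mathcal A}\mathbb E[h(x,a,L)\mid x,a]\,\nu(dx).$$
A record collected by $\pi$ has law $\pi\mu$, and the risk of $\pi$ is $\ell(\pi)=\mu[\pi L]$.

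We observe calibration records $O_1,\dots,O_t$, logged by policies $b_1,\dots,b_t$. For candidates $q_1,\dots,q_K$ we seek upper bounds $U_1,\dots,U_K$. Their *coverage* is $\mathbb P(\ell(q_j)\le U_j\text{ for all }j)$.

The risk tolerance is $\alpha$, and a fallback policy $q_0$ is known to satisfy $\ell(q_0)\le\alpha_0\le\alpha$. A *selection rule* $S$ maps each $U\in\mathbb R^K$ to a probability vector on $\{0,\dots,K\}$ such that
$$S(U)_0\,\alpha_0+\sum_{j\ge1}S(U)_jU_j\le\alpha. \tag{1}$$
It deploys $\pi[U]=\sum_{j\ge0} S(U)_jq_j$. We use two examples.

- A *threshold rule* depends only on the set $\{j:U_j\le\alpha\}$. It picks a member of this set, or the fallback if the set is empty.
- If $\alpha_0<\alpha$ and $\omega$ is a probability vector on the candidates, the *mixing rule* sets $S(U)_j=\omega_j(\alpha-\alpha_0)/(\max\{U_j,\alpha\}-\alpha_0)$ and gives the remaining weight to the fallback. It is $2/(\alpha-\alpha_0)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

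### 2.2 Sinkhorn Risk Evaluation and Reuse of Calibration Data

**The Sinkhorn Evaluator.** Following [1], put $n=t+1$ and append a probe record $O_n$ with loss $L_n=1$. Our results hold for any choice of its context and action. For a candidate $q$, let $J_{ik}=b_i(O_k)$ for $i\le t$, and let $J_{nk}=q(O_k)$.

Suppose the $b_i$ are positive and the last row has at least two positive entries. Then every positive entry of $J$ lies on a positive diagonal, so rescaling rows and columns yields a unique doubly stochastic matrix $Q$ [2]. The weights, risk estimate and *raw scores* are
$$p_k=Q_{nk},\qquad \hat\ell(q)=\sum_{k\le n}p_kL_k,\qquad \phi_k(q)=p_k\,(L_k-\hat\ell(q)).$$
If the last row has fewer positive entries, set $\hat\ell(q)=1$ and all scores to zero.

**The Multiplier Bootstrap.** With independent standard normal $\zeta_k$, define
$$T=\max_j\{\ell(q_j)-\hat\ell(q_j)\},\qquad T^*=\max_j\sum_{k\le n}\zeta_k\phi_k(q_j). \tag{2}$$
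Let $c^*$ be the $(1-\delta)$-quantile of $T^*$ given the data $\mathcal D$, which include the policies and probes. The bounds are $U_j=\hat\ell(q_j)+c^*$, so the coverage is $\mathbb P(T\le c^*)$.

Guo et al. prove that this tends to $1-\delta$ for a fixed finite set of uniformly positive candidates. They assume $b_i=b(1+\theta_i^{\mathsf T}f)$ for one policy $b$ and a fixed finite-dimensional $f$, with $t^{-1}\sum_i\|\theta_i\|^2\le\Delta_t\to0$.

**Learned Candidates.** Feedback from safety tests to later candidates is a known defect of the incremental method of Thomas et al. [3]; see the discussion in [4]. Adaptive data analysis handles arbitrary feedback by adding noise [5, 6, 7]. With order $t$ queries on $t$ records, its general guarantees give error of order $t^{-1/4}$, up to logarithms.

**Addressing These Limitations.** We keep the Sinkhorn estimate and change only its bootstrap scores. For learned candidates, we use noisy estimates only to decide which records to keep. Deployment is decided by the accurate bounds. Appendix A discusses further related work and the origins of our tools.

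## 3 Method

### 3.1 Corrected Bootstrap Scores

The raw scores treat the scaling factors as known. To see what this omits, perturb both the $i$th row sum and the $i$th column sum to $1+\zeta_i$, and write the new matrix as $Q_{ik}(1+a_i+d_k)$. To first order, $a+Qd=\zeta=Q^{\mathsf T}a+d$, and the weighted mean loss in the last row moves by $\phi^{\mathsf T}d$. Solving for $d$ suggests the *corrected scores*
$$\phi^{\rm c}=(I-Q)(I-Q^{\mathsf T}Q)^{+}\phi, \tag{3}$$
where $+$ denotes the pseudoinverse. The *corrected bootstrap* uses $\phi^{\rm c}$ in place of $\phi$ in (2). It costs one linear solve per candidate.

### 3.2 Filtering the Feedback to the Learner

In round $t$, the learner proposes candidates $q_{t,1},\dots,q_{t,K}$ and a selection rule $S_t$, with associated mixtures $\pi_t[\cdot]$. We compute corrected bounds $U_t$ and deploy $\pi_t[U_t]$.

Separately, a small pilot sample gives a noisy guess $G_t$ of the candidates' risks. It defines a *shadow policy* $b_t=\pi_t[G_t]$, which is never deployed. We thin the deployed records by rejection sampling so that those kept have exactly the law $b_t\mu$. One kept record goes to calibration and one to the learner.

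The learner sees only its training records, the guesses, and its own randomness. It can therefore compute the propensities of its training data. It does not see $U_t$ or the number of rejections. Algorithm 1 in Appendix B gives the details.

## 4 Theoretical Analysis

We first identify the covariance of the estimator. We then state the bootstrap theorem, its converse, and the guarantee for arbitrary learners.

Fix deterministic *reference policies* $b_1^\circ,\dots,b_t^\circ\ge\epsilon$ and $q_1^\circ,\dots,q_K^\circ$, and let $\bar b^\circ=t^{-1}\sum_ib_i^\circ$. On $\mathbb R^t$, use $\langle v,w\rangle=t^{-1}\sum_iv_iw_i$ and the associated norm $\|\cdot\|$. Define
$$r_i=\frac{b_i^\circ}{\bar b^\circ},\qquad g_j=\frac{q_j^\circ\,(L-\ell(q_j^\circ))}{\bar b^\circ},\qquad m_j=\big(\mu[b_i^\circ g_j]\big)_{i\le t},\qquad H_{ik}=\frac{\mu[b_i^\circ r_k]}t.$$
The matrix $H$ is symmetric, positive semidefinite and doubly stochastic, with entries at least $\epsilon/t$. It therefore contracts mean-zero vectors by $1-\epsilon$, both in $\|\cdot\|$ and in the maximum norm. Each $m_j$ has mean zero, so we may set
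$$\gamma_j=\sum_{s\ge0}H^sm_j,\qquad \psi_j=g_j+\langle\gamma_j,r\rangle .$$
Then $\|\gamma_j\|_\infty\le\epsilon^{-2}$, and $\gamma_j=m_j+H\gamma_j$ gives
$$\mu[b_i^\circ\psi_j]=\gamma_{ji}. \tag{4}$$
Define three $K\times K$ matrices:
$$V_{jl}=\mu[\bar b^\circ\psi_j\psi_l]-\langle\gamma_j,\gamma_l\rangle,\qquad W_{jl}=\mu[\bar b^\circ g_jg_l],\qquad V^{\rm IS}_{jl}=\frac1t\sum_i\mu\!\left[\frac{(\bar b^\circ)^2g_jg_l}{b_i^\circ}\right].$$
We show that $V$ governs the Sinkhorn error, whereas the raw bootstrap estimates $W$. The matrix $V^{\rm IS}$ is the usual first-order covariance of self-normalized importance sampling with weights $q_j/b_i$.

**Proposition 1 (Covariance comparison).** *We have $V_{jl}=W_{jl}+\langle\gamma_j,m_l\rangle$ and $W\preceq V\preceq V^{\rm IS}$. For $\delta<1/2$, the $(1-\delta)$-quantiles of the maxima of centered Gaussian vectors with these covariances are ordered in the same way.*

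**Remark.** At first order, the raw critical value can err only by being too small. The correct one is never larger than that of importance sampling. Section 5 shows that both gaps can be arbitrarily large.

**Assumption 1.** Let $\epsilon,\sigma,\eta\in(0,1/2]$ and $\Delta\ge0$.

1. **Stable environment.** The records are adapted to a filtration $(\mathcal F_i)$. The policy $b_i$ is $\mathcal F_{i-1}$-measurable, and $O_i$ has law $b_i\mu$ given $\mathcal F_{i-1}$.
2. **Moving references.** For a deterministic $f:\mathcal X\times\mathcal A\to[-1,1]^N$,
$$b_i=b_i^\circ+\theta_i^{\mathsf T}f,\qquad q_j=q_j^\circ+\vartheta_j^{\mathsf T}f.$$
Each $\theta_i$ is $\mathcal F_{i-1}$-measurable. The $\vartheta_j$ may depend on all the records.
3. **Size of the feedback.** With probability at least $1-\eta$, both $t^{-1}\sum_i\|\theta_i\|_1^2\le\Delta$ and $\max_j\|\vartheta_j\|_1^2\le\Delta$.
4. **Positive logging.** $b_i\ge\epsilon$ and $b_i^\circ\ge\epsilon$.
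5. **Nondegeneracy.** $V_{jj}\ge\sigma^2$ for all $j$.

**Theorem 1 (Bootstrap validity).** *Let Assumption 1 hold. Put $\iota=\log(2K/\eta)$ and*
$$\mathcal R=\eta+\sqrt{\iota\,\Delta\log N}+\iota\,\Delta^{1/4}+\left(\frac{\log^5(2Kt/\eta)}{t}\right)^{1/4}.$$
*There is an absolute constant $C_0$ such that the following hold with $C=(\epsilon\sigma)^{-C_0}$.*

*(a) For the corrected bootstrap, with probability at least $1-C\eta$,*
$$\sup_u\big|\mathbb P(T\le u)-\mathbb P(T^*\le u\mid\mathcal D)\big|\le C\mathcal R.$$
*Moreover, for every $\delta\in(0,1)$,*
$$\big|\mathbb P\big(\ell(q_j)\le U_j\text{ for all }j\big)-(1-\delta)\big|\le C\mathcal R.$$

*(b) For the raw bootstrap, the same holds with $\mathcal R+\sqrt D\log(2K)$ in place of $\mathcal R$, where $D=t^{-1}\sum_i\mu[\,|b_i^\circ-\bar b^\circ|\,]^2$.*

**Remark.** To recover the theorem of [1], take $b_i^\circ=b$, $\vartheta_j=0$, and a rescaling of $bf$ as the feature map. Then $D=0$, $V=W$, and $\Delta$ is a constant multiple of $\Delta_t$. With $\eta=\Delta+1/t$, part (b) gives their conclusion with the rate
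$$O\big(\Delta_t^{1/4}\log(1/\Delta_t)+t^{-1/4}\log^{5/4}t\big).$$
In general, the references need no structure and no limit. Candidates may be deterministic policies, $K$ and $N$ may grow, and $\epsilon$ may decay as a small power of $t$.

Nonlinear models are also covered. Suppose the $b_i$ lie in a fixed set of $2^p$ policies $\pi$, such as networks stored in $p$ bits. Use the features $(\pi-b_i^\circ)/\|\pi-b_i^\circ\|_\infty$. Then $N\le t2^p$ and $\|\theta_i\|_1=\|b_i-b_i^\circ\|_\infty$.

**Proof Sketch:** Strong convexity puts the $t$ row factors within order $t^{-1/2}$ of one in root mean square. Pairing the linearized row equations with $\gamma_j$ eliminates these factors and leaves a centered average of $\psi_j(O_i)$. The vectors $(\psi_j(O_i))_i$ and $\gamma_j$ nearly solve the linear system behind (3), so the corrected scores estimate $V$. Appendix D gives the full proof.

**Corollary 1 (High-probability risk control).** *Under Assumption 1, the corrected bounds and any selection rule satisfy $\mathbb P(\ell(\pi[U])>\alpha)\le\delta+C\mathcal R$. If $K,\epsilon,\sigma$ are fixed, $\eta\to0$ and $\Delta\log(2N)\to0$ as $t\to\infty$, then the coverage tends to $1-\delta$.*

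*Proof.* Risk is linear in the policy, so (1) gives $\ell(\pi[U])\le\alpha$ whenever all bounds hold. Assumption 1 is preserved when $\eta$ increases. We may therefore let $\eta\to0$ slowly enough that $\mathcal R\to0$. ∎

Write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\delta)$.

**Theorem 2 (The feedback threshold is sharp).** *Let $t\to\infty$ through even integers, with $\Delta\to0$ and $2\le N\le2^t$. There are instances of Assumption 1 with $K=1$, $\epsilon=1/4$, $\sigma=1/2$, $D=0$ and any $\eta$, on which both bootstraps have coverage at most*
$$\Phi\Big(z-\tfrac17\sqrt{\Delta\lfloor\log_2N\rfloor}\Big)+o(1).$$

**Remark.** In this range, $\Delta\log N\to0$ is thus necessary and sufficient for the corrected bootstrap to be asymptotically valid on all instances. If $\Delta\log N\to\infty$, coverage can tend to zero. The proof is in Appendix E.

**Theorem 3 (Arbitrary learners).** *Run Algorithm 1 with any learner. Suppose that the fallback and all candidates are at least $\epsilon$, and that $\epsilon^2\mu[\operatorname{Var}(L\mid X,A)]\ge\sigma^2$. Below, $C$ depends only on $\epsilon,\sigma,\delta$.*

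*(a) For every $t\ge2$,*
$$\big|\mathbb P\big(\ell(q_{t+1,j})\le U_{t+1,j}\text{ for all }j\big)-(1-\delta)\big|\le C\left(\frac{\log^5(2Kt)}t\right)^{1/4}.$$
*The deployed risk therefore exceeds $\alpha$ with probability at most $\delta$ plus this error. Also,*
$$\mathbb E\min\Big\{1,\max_j|U_{t+1,j}-\ell(q_{t+1,j})|\Big\}\le C\sqrt{\log(2Kt)/t}. \tag{5}$$

*(b) The first $t$ rounds supply $2t$ training and calibration records. The expected number of interactions, including pilot and rejected records, is at most*

- *$2t/\epsilon+CK^{1/6}t^{5/6}$ for arbitrary selection rules;*
- *$2t+C\lambda\sqrt{\log(2K)}\,K^{1/6}t^{5/6}$ if all rules are $\lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$, where $\lambda\ge1$;*
- *$2t+o(t)$ for threshold rules, provided that*
$$\lim_{h\downarrow0}\limsup_{t\to\infty}\frac1t\sum_{i\le t}\mathbb P\big(\min_j|\ell(q_{i,j})-\alpha|\le h\big)=0.$$

**Remark.** The learner may use any model class, may never converge, and may be adversarial. With fixed $K$ and the mixing rule, it still receives asymptotically exact certificates at a relative overhead of $O(t^{-1/6})$. We know of no earlier guarantee of this kind for any risk estimator. The proof, in Appendix F, conditions on the learner's whole trajectory. This is why Theorem 1 must allow arbitrary reference paths.

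## 5 Examples

### 5.1 Non-Convergent Logging

Take two actions, no context, and the uniform candidate. Let logging alternate deterministically between $(1-\epsilon,\epsilon)$ and $(\epsilon,1-\epsilon)$, with $t$ even.

**The raw bootstrap undercovers.** Let $L$ indicate the first action. Then $g=\pm1/2$ and $m_i=\pm(1-2\epsilon)/2$, and $Hm=(1-2\epsilon)^2m$. Hence
$$W=\frac14,\qquad V=\frac1{16\epsilon(1-\epsilon)}.$$
By Lemmas 2 and 3 and the central limit theorem, the raw coverage tends to $\Phi(2z\sqrt{\epsilon(1-\epsilon)})$. For $\epsilon=\delta=0.1$ this is about $0.78$. The corrected coverage tends to $0.90$.

**Sinkhorn weights give narrower bounds.** Let $L$ instead be an independent fair coin. Then $m=0$ and $V=1/4$, while $V^{\rm IS}=1/(16\epsilon(1-\epsilon))$. The limiting critical value is $2\sqrt{\epsilon(1-\epsilon)}$ times that of importance sampling.

### 5.2 Unfiltered Feedback

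**Proposition 2.** *Fix $\delta\in(0,1/2)$ and $p<1$. Suppose each round adds one unfiltered calibration record, and the learner is told which policy was deployed. There are an environment and a learner, using a threshold rule with $K=1$, such that under either bootstrap*
$$\limsup_{t\to\infty}\mathbb P(\text{the policy deployed in round }t\text{ has risk above }\alpha)>p.$$

**Remark.** The logging policies in this example satisfy the assumptions of [1]. Only the requirement of fixed candidates fails. Logged propensities are enough to reveal the deployed policy. The proof is in Appendix E.

## 6 Conclusion

With corrected scores, the Sinkhorn bootstrap does not need the logging policies to converge. What it needs is that they and the candidates depend weakly on the calibration data, at the threshold $\Delta\log N\to0$. The filter enforces this for every learner.

The guarantees hold round by round, require positive logging probabilities, and have unspecified constants. We do not claim that the error rates or the exponent $5/6$ are optimal.

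## Appendix A: Related Work

**Inference from Adaptive Logs.** Belloni and Oliveira [8] justify the multiplier bootstrap for martingales whose quadratic variation is nearly deterministic. This suits sample-wise importance weights for fixed candidates, and needs no feature structure. It does not cover the Sinkhorn estimator, whose weights depend on later records and policies.

Waudby-Smith et al. [9] give time-uniform bounds under arbitrary logging, for a fixed policy or for a running average of policy values. These bounds do not target the latest learned candidate and are not asymptotically exact at a given round. For finitely many fixed loggers, efficient estimators are known [12]. We do not claim that the Sinkhorn estimator matches them.

**Safe Deployment.** Conformal policy control [10] bounds risk in expectation. Qiao et al. [11] certify a fixed policy library while mixing candidates with a fallback. Such mixing is standard.

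**Origins of the Tools.** Apart from the probe, the Sinkhorn estimator is Vardi's biased sampling estimator, analyzed for finitely many sampling laws in [13]. Control of Sinkhorn factors by strong convexity in an empirical norm appears in [14], and linearization through an operator like $(I-H)^{-1}$ appears in [15]. Both treat i.i.d. samples. The power series in Lemma 1 adapts a device of [1]. Replaying logs to a bandit algorithm by rejection sampling is established practice [16, 17]. The information bound for the pilot sample follows [18, 19].

## Appendix B: Algorithm

**Algorithm 1 (Filtered risk control).** For $t=1,2,\dots$:

1. If $t$ is a power of two, set $s=(K/t)^{1/6}$. Replace the pilot sample by $\lceil ts\rceil$ fresh records collected with $q_0$.
2. Receive $q_{t,1},\dots,q_{t,K}$ and $S_t$ from the learner.
3. Let $G_{t,j}$ be the pilot average of $q_{t,j}L/q_0$, plus independent $N(0,s^2)$ noise. Set $b_t=\pi_t[G_t]$.
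4. Compute corrected bounds $U_t$ from $O_1,\dots,O_{t-1}$, using $b_1,\dots,b_{t-1}$ as the logging policies. For $t=1$, set all bounds to one.
5. Set $M_t=\min\{1/\epsilon,\ 1+\|S_t(U_t)-S_t(G_t)\|_1/\epsilon\}$.
6. Deploy $\pi_t[U_t]$. Keep each resulting record $O$ with probability $b_t(O)/(M_t\,\pi_t[U_t](O))$, until two have been kept.
7. Store the first as $O_t$. Give the second, $O_t'$, and the guess $G_t$ to the learner.

Both mixtures lie in $[\epsilon,1]$ and differ by at most $\|S_t(U_t)-S_t(G_t)\|_1$. Hence the ratio in step 6 is at most one.

## Appendix C: Proof of Proposition 1

By (4), $\mu[\bar b^\circ\psi_jr]=\gamma_j$. Expanding first $\psi_l$ and then $\psi_j$ gives
$$V_{jl}=\mu[\bar b^\circ\psi_jg_l]=W_{jl}+\langle\gamma_j,m_l\rangle .$$
The last term is $\sum_s\langle H^sm_j,m_l\rangle$, which defines a positive semidefinite matrix.

Next let $h_{ij}=\bar b^\circ g_j/b_i^\circ$, which has mean zero under $b_i^\circ\mu$. Averaged over $i$, the covariance of $(h_{ij})_j$ is $V^{\rm IS}$, that of $(\psi_j)_j$ is $V$, and their cross-covariance is $\mu[\bar b^\circ g_j\psi_l]=V_{jl}$. So $V^{\rm IS}-V$ is the average covariance of $(h_{ij}-\psi_j)_j$, and is positive semidefinite.

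For the quantiles, let $Z$ and $Y$ be independent centered Gaussian vectors. By continuity we may assume $Z$ is nondegenerate. Let $c$ be the $(1-\delta)$-quantile of $\max_j(Z_j+Y_j)$. Ehrhard's inequality [20] says that $\Phi^{-1}$ of a Gaussian measure is concave under Minkowski combinations of convex sets. Hence
$$h(y)=\Phi^{-1}\big(\mathbb P(\max_j(Z_j+y_j)\le c)\big)$$
is concave. If $d$ is a supergradient at zero, then
$$1-\delta=\mathbb E\,\Phi(h(Y))\le\mathbb E\,\Phi(h(0)+d^{\mathsf T}Y)=\Phi\!\left(\frac{h(0)}{\sqrt{1+\operatorname{Var}(d^{\mathsf T}Y)}}\right).$$
Since $\delta<1/2$, this forces $h(0)>0$, and then $\Phi(h(0))\ge1-\delta$. Thus the quantile of $\max_jZ_j$ is at most $c$. ∎

## Appendix D: Proof of Bootstrap Validity

In this appendix, $A\lesssim B$ and $A=O(B)$ mean $|A|\le(\epsilon\sigma)^{-C'}B$ for an absolute constant $C'$. All bounds are uniform over candidates, indices and probes. Put
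$$\tau=\sqrt{\iota/t},\qquad \kappa=\sqrt{\Delta(\iota+\log N)/t},\qquad \beta=\tau+\sqrt\Delta,\qquad \rho=\kappa+\tau^2 .$$
We may assume that
$$\Delta\log N\le1\quad\text{and}\quad\beta\le(\epsilon\sigma)^{C_1} \tag{6}$$
for a large absolute constant $C_1$. Otherwise Theorem 1 is trivial for large $C_0$. We then have $1/t\le\tau^2$, $\tau\beta\le\rho\le3\tau$ and $\sqrt\Delta\le\epsilon/2$. Note also that $\mu[1]=|\mathcal A|\le1/\epsilon$.

Let $\bar b=t^{-1}\sum_ib_i$ and $a_i=\|\theta_i\|_1$. For any bounded function $h$, possibly random, define pathwise
$$\mathbb P_th=\frac1t\sum_{i\le t}h(O_i),\qquad \mathbb Mh=\mathbb P_th-\mu[\bar bh].$$
Both act coordinatewise on vector-valued functions. We prove three lemmas and then combine them.

**Lemma 1 (Fluctuations with a random denominator).** *Let $\mathcal H$ be a finite deterministic family of functions with values in $[-1,1]^t$. Scalar functions are included as constant vectors. Each of the following holds outside an event of probability $\eta$.*

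*(a) $\max_{h\in\mathcal H}\|\mathbb Mh\|\le2\sqrt{\log(2|\mathcal H|/\eta)/t}$.*

*(b) If $\|a\|\le\sqrt\Delta$, then $\max_{h\in\mathcal H}\|\mathbb M[h/\bar b-h/\bar b^\circ]\|\lesssim\sqrt{\Delta\log(2|\mathcal H|N/\eta)/t}$.*

*Proof.* For a deterministic scalar $h$, $\mathbb Mh$ averages martingale differences with conditional range at most two. Hoeffding's lemma gives $\mathbb Ee^{x\mathbb Mh}\le e^{x^2/(2t)}$, and hence $\mathbb Ee^{t(\mathbb Mh)^2/4}\le\sqrt2$. Jensen's inequality over coordinates extends this to $\mathbb Ee^{t\|\mathbb Mh\|^2/4}\le\sqrt2$ for vector-valued $h$. Markov's inequality and a union bound give (a).

For (b), the average $\bar\theta=t^{-1}\sum_i\theta_i$ satisfies $\|\bar\theta\|_1\le\sqrt\Delta\le\epsilon/2$. So the series
$$\frac1{\bar b}-\frac1{\bar b^\circ}=\frac1\epsilon\sum_{k\ge1}\Big(-\frac{\bar\theta^{\mathsf T}f}\epsilon\Big)^k\Big(\frac\epsilon{\bar b^\circ}\Big)^{k+1}$$
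converges uniformly. For each $k$, apply (a) at level $2^{-k}\eta$ to the $|\mathcal H|N^k$ deterministic functions $hf_{s_1}\cdots f_{s_k}(\epsilon/\bar b^\circ)^{k+1}$. The quantity in (b) is then at most
$$\frac2\epsilon\sum_{k\ge1}\Big(\frac{\sqrt\Delta}\epsilon\Big)^k\sqrt{\frac{2k\log(2|\mathcal H|N/\eta)}t},$$
which has the stated order. ∎

**The good event.** Define
$$\tilde r_i=\frac{b_i}{\bar b},\qquad \tilde g_j=\frac{q_j(L-\ell(q_j))}{\bar b},\qquad \xi_{ij}=\psi_j(O_i)-\gamma_{ji}.$$
There is an event $\mathcal E$ of probability $1-O(\eta)$ on which both inequalities in condition 3 hold and, for all $j,l$,
$$|\mathbb M\psi_j|+|\mathbb M[q_j^\circ/\bar b^\circ]|+|\mathbb M[g_jg_l]|+\|\mathbb Mr\|+\|\mathbb M[\psi_jr]\|\lesssim\tau, \tag{7}$$
$$|\mathbb M[\tilde g_j-g_j]|+\|\mathbb M[\tilde r-r]\|\lesssim\kappa, \tag{8}$$
$$t^{-1}\textstyle\sum_i\xi_{ij}\xi_{il}=V_{jl}+O(\beta). \tag{9}$$

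Bound (7) follows from Lemma 1(a). For (8), drop the index $j$ and write $\ell=\ell(q)$ and $\ell^\circ=\ell(q^\circ)$, so that $|\ell-\ell^\circ|\le\sqrt\Delta/\epsilon$. Then
$$\tilde r_i-r_i=b_i^\circ\Big(\frac1{\bar b}-\frac1{\bar b^\circ}\Big)+\frac{\theta_i^{\mathsf T}f}{\bar b},$$
$$\tilde g-g=q^\circ(L-\ell^\circ)\Big(\frac1{\bar b}-\frac1{\bar b^\circ}\Big)+\frac{(\ell^\circ-\ell)q^\circ+\vartheta^{\mathsf T}f\,(L-\ell)}{\bar b}.$$
Lemma 1(b) handles the first term in each line. The other terms are linear combinations of $h/\bar b$ with $h\in\{q_j^\circ,f_s,f_sL\}$. Their coefficients have $\ell_1$ norm $O(\sqrt\Delta)$, in root mean square over $i$ for the first line. The two parts of Lemma 1 give $|\mathbb M[h/\bar b]|\lesssim\sqrt{(\iota+\log N)/t}$ for all these $h$, which proves (8).

For (9), identity (4) shows that $\mathbb E[\xi_{ij}\xi_{il}\mid\mathcal F_{i-1}]$ is within $O(a_i)$ of the covariance of $\psi_j$ and $\psi_l$ under $b_i^\circ\mu$. These covariances average to $V_{jl}$. Now apply Azuma's inequality and a union bound over $j,l$.

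On $\mathcal E$ we also have the pointwise bounds
$$|\bar b-\bar b^\circ|+|\tilde g_j-g_j|+|q_j/\bar b-q_j^\circ/\bar b^\circ|\lesssim\sqrt\Delta,\qquad |\tilde r_i-r_i|\lesssim a_i+\sqrt\Delta. \tag{10}$$
Together with (4) and (7), they give
$$\mathbb P_t[q_j/\bar b]=1+O(\beta),\qquad \|\mathbb P_t[\psi_jr]-\gamma_j\|\lesssim\beta. \tag{11}$$

The next two lemmas are deterministic statements on $\mathcal E$. Their proofs fix a candidate and drop its index.

**Lemma 2 (First-order expansion).** *On $\mathcal E$, $\hat\ell(q_j)-\ell(q_j)=\mathbb M\psi_j+O(\rho)$ for every $j$.*

*Proof.* **Step 1: the form of the scaled matrix.** By (11), $\mathbb P_tq\ge\epsilon/2$. By (6), $t\epsilon\ge4$. So the last row of $J$ has at least two positive entries, and $Q$ exists.

Let $u_1,\dots,u_n$ be its row factors, normalized by $t^{-1}\sum_{i\le t}u_i=1$. The first $t$ rows of $J$ have entries in $[\epsilon,1]$. The row constraints therefore put every ratio $u_i/u_{i'}$, and hence every $u_i$, in $[\epsilon,1/\epsilon]$ for $i,i'\le t$.

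Set $b_u=t^{-1}\sum_{i\le t}u_ib_i\in[\epsilon,1]$, $w=q/b_u$ and $c=u_n/t$. The column constraints give
$$Q_{ik}=\frac{u_ib_i(O_k)}{t\,b_u(O_k)\,(1+cw(O_k))}\quad(i\le t),\qquad p_k=\frac{cw(O_k)}{1+cw(O_k)}. \tag{12}$$
Since $w\ge q$ and $q\le1$, the last row gives $1\ge\frac c{1+c}\,t\,\mathbb P_tq$. Hence $c\le4/(\epsilon t)$. In each row sum, the probe and the factors $1+cw$ thus contribute $O(1/t)$. It follows that
$$u_i\mathbb P_t[b_i/b_u]=1+O(1/t)\quad(i\le t), \tag{13}$$
$$u_n\mathbb P_tw=1+O(1/t),\qquad \hat\ell-\ell=u_n\mathbb P_t[w(L-\ell)]+O(1/t). \tag{14}$$

**Step 2: the row factors are close to one.** Let $s\in\mathbb R^t$ be the vector $(\log u_i)_{i\le t}$ minus its mean, and define
$$\Psi(x)=\mathbb P_t\log\sum_{i\le t}e^{xs_i}b_i,\qquad 0\le x\le1.$$
The second derivative is an average of variances of $s$ under weights proportional to $u_i^xb_i$. Each normalized weight is at least $\epsilon^2/t$, so $\Psi''\ge\epsilon^2\|s\|^2$.

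Since $\mathbb P_t\tilde r_i=1+\mathbb M\tilde r_i$, bounds (7) and (8) give $\Psi'(0)=\langle s,\mathbb M\tilde r\rangle=O(\tau\|s\|)$. By (13), $\Psi'(1)=O(\|s\|/t)$. Hence $\|s\|\lesssim\tau$.

Put $v=(u_i-1)_{i\le t}$. The mean minimizes squared distance, and the exponential is $1/\epsilon$-Lipschitz on the relevant range. So $\|v\|\le\|s\|/\epsilon\lesssim\tau$. Since $b_u/\bar b=1+\langle v,\tilde r\rangle\ge\epsilon$, bound (10) gives, pointwise,
$$\bar b/b_u=1-\langle v,r\rangle+O(\rho),\qquad |\langle v,r\rangle|\lesssim\tau. \tag{15}$$

**Step 3: eliminate the row factors.** Divide (13) by $u_i$ and use (15). This gives
$$-v_i=\mathbb M\tilde r_i-\mathbb P_t[\tilde r_i\langle v,r\rangle]+O(\rho+v_i^2).$$
Take the inner product with the bounded vector $\gamma$. By (8) and (10),
$$-\langle\gamma,v\rangle=\mathbb M\langle\gamma,r\rangle-\mathbb P_t[\langle\gamma,r\rangle\langle v,r\rangle]+O(\rho).$$
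Since $\mu[\bar b\tilde g]=0$, the same bounds give
$$\mathbb P_t[w(L-\ell)]=\mathbb P_t[\tilde g\,\bar b/b_u]=\mathbb Mg-\mathbb P_t[g\langle v,r\rangle]+O(\rho).$$
Adding the last two displays and using (11), we obtain
$$\mathbb P_t[w(L-\ell)]=\mathbb M\psi+\langle v,\gamma-\mathbb P_t[\psi r]\rangle+O(\rho)=\mathbb M\psi+O(\rho).$$
Finally, (11), (14) and (15) give $u_n=1+O(\beta)$. As $|\mathbb M\psi|\lesssim\tau$, the second identity in (14) completes the proof. ∎

**Lemma 3 (Consistency of the scores).** *On $\mathcal E$, for all $j,l$,*
$$t\sum_{k\le n}\phi_k(q_j)\phi_k(q_l)=W_{jl}+O(\beta),\qquad t\sum_{k\le n}\phi^{\rm c}_k(q_j)\phi^{\rm c}_k(q_l)=V_{jl}+O(\beta).$$

*Proof.* The preceding proof and (10) give, for $i,k\le t$,
$$t\phi_k=g(O_k)+O(\beta),\qquad tQ_{ik}=r_i(O_k)+O(|v_i|+a_i+\beta). \tag{16}$$
All entries of $Q$ and $\phi$, including those with index $n$, are $O(1/t)$. The first claim follows from (7), (10) and (16).

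For the second, write $|\cdot|_2$ for the Euclidean norm on $\mathbb R^n$. Define $y_k=\psi(O_k)/t$ and $x_k=\gamma_k/t$ for $k\le t$, and $y_n=x_n=0$. By (16), for $i,k\le t$,
$$t(Qy-x)_i=\mathbb P_t[\psi r_i]-\gamma_i+O(|v_i|+a_i+\beta),$$
$$t(\phi-y+Q^{\mathsf T}x)_k=g(O_k)-\psi(O_k)+\langle\gamma,r(O_k)\rangle+O(\beta)=O(\beta).$$
Both left sides are $O(1)$ at index $n$. Using (11) and $\beta\ge t^{-1/2}$, we get
$$|Qy-x|_2+|\phi-y+Q^{\mathsf T}x|_2\lesssim\beta/\sqrt t. \tag{17}$$

By (12) and (6), $Q_{ik}\ge\epsilon^2/(2t)$ for $i\le t$. The symmetric doubly stochastic matrix $Q^{\mathsf T}Q$ therefore has entries at least $\epsilon^4/(4n)$. So $I-Q^{\mathsf T}Q\succeq(\epsilon^4/4)I$ on $\mathbf 1^\perp$.

Since $\phi\perp\mathbf 1$, the vector $\hat y=(I-Q^{\mathsf T}Q)^+\phi$ satisfies
$$(I-Q^{\mathsf T}Q)(\hat y-y)=(\phi-y+Q^{\mathsf T}x)+Q^{\mathsf T}(Qy-x).$$
By (17), the projection of $\hat y-y$ onto $\mathbf 1^\perp$ has norm $O(\beta/\sqrt t)$. The matrix $I-Q$ annihilates $\mathbf 1$ and has operator norm at most two. Hence
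$$|\phi^{\rm c}-(y-x)|_2\le|(I-Q)(\hat y-y)|_2+|Qy-x|_2\lesssim\beta/\sqrt t.$$
For $i\le t$ we have $(y-x)_i=\xi_i/t$. Cauchy–Schwarz and (9) finish the proof. ∎

### D.1 Proof of Theorem 1

Let $Z\sim N(0,V)$, and let $F$ be the distribution function of $\max_jZ_j$. We use three published results, with absolute constants $C'$. The first two are Theorem 2.1 and Proposition 2.1 of [21], applied after standardizing coordinates. The third is Nazarov's inequality [22].

- **(G1)** Let $Y_1,\dots,Y_t\in[-B,B]^K$ be independent and centered, with average covariance $V$. The law of $\max_jt^{-1/2}\sum_iY_{ij}$ is within Kolmogorov distance $C'(B^2\log^5(2Kt)/(\sigma^2t))^{1/4}$ of $F$.
- **(G2)** The law of the maximum of $N(0,V')$ is within Kolmogorov distance $C'\sigma^{-1}\max_{j,l}|V'_{jl}-V_{jl}|^{1/2}\log(2K)$ of $F$.
- **(G3)** $F(u+h)-F(u)\le h(\sqrt{2\log K}+2)/\sigma$ for all $u$ and $h\ge0$.

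**Step 1: couple with independent records.** Using fresh auxiliary randomness, couple each $O_i$ maximally, given the past, with a record $O_i^\circ$ of law $b_i^\circ\mu$. These laws are deterministic, so the $O_i^\circ$ are independent. The conditional probability that $O_i\ne O_i^\circ$ is at most $a_i/\epsilon$.

Let $Y_{ij}=\gamma_{ji}-\psi_j(O_i^\circ)$. By (4), the vectors $Y_i$ are centered with average covariance $V$. The variables
$$\psi_j(O_i)-\mu[b_i\psi_j]+Y_{ij}$$
are martingale differences of size $O(1)$ and conditional variance $O(a_i)$. On $\mathcal E$ we have $\sum_ia_i\le t\sqrt\Delta$. By Freedman's inequality and a union bound, outside an event of probability $O(\eta)$,
$$\max_j\Big|\sqrt t\,\mathbb M\psi_j+t^{-1/2}\sum_iY_{ij}\Big|\lesssim\Delta^{1/4}\sqrt\iota+\iota/\sqrt t.$$

**Step 2: the law of the maximal error.** By Lemma 2, outside an event of probability $O(\eta)$,
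$$\Big|\sqrt t\,T-\max_jt^{-1/2}\sum_iY_{ij}\Big|\lesssim\sqrt{\Delta\log N}+\Delta^{1/4}\sqrt\iota+\iota/\sqrt t.$$
Apply (G1) and (G3), noting that $\iota^{3/2}/\sqrt t\le(\iota^5/t)^{1/4}$ by (6). This gives
$$\sup_u|\mathbb P(\sqrt t\,T\le u)-F(u)|\lesssim\mathcal R.$$

**Step 3: the bootstrap law.** Given $\mathcal D$, the variable $\sqrt t\,T^*$ is the maximum of a centered Gaussian vector whose covariance appears in Lemma 3. For corrected scores, (G2) gives, on $\mathcal E$,
$$\sup_u|\mathbb P(\sqrt t\,T^*\le u\mid\mathcal D)-F(u)|\lesssim\sqrt\beta\log(2K)\lesssim\mathcal R.$$
For raw scores, note that $m_{ji}=\mu[(b_i^\circ-\bar b^\circ)g_j]$. Proposition 1 then gives $|V_{jl}-W_{jl}|\le\|m_j\|\|m_l\|/\epsilon\lesssim D$. This adds $O(\sqrt D\log(2K))$ to the last bound. Together with Step 2, these bounds prove both distributional claims.

**Step 4: coverage.** Let $d$ bound the distances in Steps 2 and 3. Since $F$ is continuous, $|F(\sqrt t\,c^*)-(1-\delta)|\le d$ on $\mathcal E$. On $\mathcal E$, therefore,
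$$F(\sqrt t\,T)<1-\delta-d\ \Longrightarrow\ T\le c^*\ \Longrightarrow\ F(\sqrt t\,T)\le1-\delta+d.$$
The law of $F(\sqrt t\,T)$ is within Kolmogorov distance $d$ of uniform. Hence the coverage differs from $1-\delta$ by at most $2d+\mathbb P(\mathcal E^c)$. ∎

## Appendix E: Proofs of the Negative Results

### E.1 Proof of Theorem 2

**The instance.** Let $d=\lfloor\log_2N\rfloor\le t$. Contexts are uniform on $\{1,\dots,d\}$, actions are $\pm1$, and $Y=2L-1$ is an independent fair sign. The candidate, the references and the first $t/2$ logging policies are uniform. Define
$$B_x=\sum_{i\le t/2}\mathbf 1\{X_i=x\}A_iY_i,$$
and let $s(x)$ be the sign of $B_x$, with $s(x)=1$ if $B_x=0$. For $i>t/2$, use
$$b_i(a\mid x)=\tfrac12\big(1+\sqrt\Delta\,a\,s(x)\big).$$
Take as features the $2^d$ functions $a\,s'(x)$ with $s'\in\{\pm1\}^d$, padded with zeros. Assumption 1 holds for large $t$, with $V=1/4$.

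**The weights.** Every entry of $J$ is $\frac12(1+o(1))$. Hence $u_i=1+o(1)$ and $nQ_{ik}=1+o(1)$, uniformly over indices and data.

Put $E_k=A_ks(X_k)$. Then $b_u(O_k)=\frac12(1+\omega_0E_k)$, where $\omega_0=\sqrt\Delta\,t^{-1}\sum_{t/2<i\le t}u_i$. By (12), $p_k=c/(1+c+\omega_0E_k)$. Since $E_k=\pm1$, this is proportional to $1-\omega E_k$, where $\omega=\omega_0/(1+c)=(\frac12+o(1))\sqrt\Delta$. Thus
$$2\sqrt t\,\big(\hat\ell-\tfrac12\big)=\frac{1+o(1)}{\sqrt t}\Big(\sum_{k\le n}Y_k-\omega\sum_{k\le n}E_kY_k\Big). \tag{18}$$

**The bias.** The first half of the records contributes $\sum_x|B_x|$ to the last sum. The rest contributes $O_p(\sqrt t)$, since those losses are independent of the signs $E_k$ and the probe adds at most one.

With $m=t/(2d)\ge1/2$, we have $\mathbb EB_x^2=m$ and $\mathbb EB_x^4\le m+3m^2\le5m^2$. Hölder's inequality gives $\mathbb E|B_x|\ge\sqrt{m/5}$. Changing one record changes $\sum_x|B_x|$ by at most two, so its variance is $O(t)$ by the Efron–Stein inequality. Therefore
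$$\sum_kE_kY_k\ge\sqrt{dt/10}-O_p(\sqrt t).$$

**The critical value.** The weights are uniformly $(1+o(1))/t$, so $\hat\ell\to1/2$ and $t|\phi|_2^2\to1/4$ in probability. The operator norm of $Q$ on $\mathbf 1^\perp$ is $o(1)$, so $|\phi^{\rm c}-\phi|_2=o(|\phi|_2)$. For either bootstrap, $2\sqrt t\,c^*\to z$ in probability.

By (18) and $2\sqrt{10}<7$, coverage requires
$$t^{-1/2}\sum_{k\le t}Y_k\ge-z+\tfrac17\sqrt{\Delta d}-o_p(1).$$
The central limit theorem completes the proof. ∎

### E.2 Proof of Proposition 2

Take actions $0,\dots,k$ and no context. Action $0$ has loss one, and the others have fair Bernoulli losses. The fallback $q_0$ gives mass $\epsilon$ to action $0$ and is uniform elsewhere. For $1\le j\le k$, let $q^j$ give mass $\epsilon$ to every action other than $j$. All these policies have risk $\alpha=(1+\epsilon)/2$.

The learner proposes $q_0$ except in the windows $m<t\le m+k$, where $m$ ranges over large powers of two. In a window, it modifies each $q^j$ by moving mass $2/\sqrt m$ from action $j$ to action $0$. This raises the risk to $\alpha+m^{-1/2}$. It proposes the modified policies in turn. Once one is deployed, it repeats that proposal until the window ends.

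Assumption 1 holds with references $q_0$ and $q^j$, action indicators as features, $\eta=1/m$ and $\Delta=O(\log m/m)$. Here $\psi_j=g_j$ and $V=W$. By Lemmas 2 and 3, in every round of the window, the single-candidate bound for proposal $j$ satisfies
$$\sqrt m\,(U-\alpha)=1+Z_{m,j}+z\sqrt{W_{jj}}+o_p(1).$$
In this display, $Z_{m,j}$ is $m^{-1/2}$ times the sum of $g_j(O_i)$ over rounds $i\le m$ outside the windows. Those records are i.i.d., so $Z_m$ converges in law to $Z\sim N(0,W)$.

With probability tending to one, each proposal would receive the same verdict in every round of the window. The probability of an unsafe deployment in its last round thus tends to
$$\mathbb P\big(Z_j\le-1-z\sqrt{W_{jj}}\text{ for some }j\big).$$
As $\epsilon\to0$, we have $W\to(k/4)I$, and this probability tends to $1-\Phi(z+2/\sqrt k)^k$. Choose $k$ large and then $\epsilon$ small. ∎

## Appendix F: Proof of Theorem 3

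**Step 1: conditional independence.** We may regard the learner's random seed, all pilot records and all Gaussian noises as drawn in advance. Call this collection $\Omega$.

Condition on $\Omega$ and on everything before step 6 of round $i$. A deployed record is kept with probability $1/M_i$, and a kept record has law $b_i\mu$. So $O_i$ and $O_i'$ are conditionally independent with that law, and step 6 uses $2M_i$ interactions in expectation.

The policy $b_i$ is a function of $\Omega$ and $O'_1,\dots,O'_{i-1}$ alone. Given $\Omega$, the kept records therefore have joint law
$$\prod_{i\le t}(b_i\mu)(dO_i')\ \prod_{i\le t}(b_i\mu)(dO_i),$$
in which no $b_i$ depends on a calibration record. Given $\Omega$ and $O'_1,\dots,O'_t$, the policies $b_1,\dots,b_t$ and $q_{t+1,j}$ are fixed, and the records $O_i$ are independent with laws $b_i\mu$.

**Step 2: coverage and width.** Under this conditional law, Assumption 1 holds with each policy as its own reference, $\Delta=0$ and $\eta=1/t$. For nondegeneracy, $\langle\gamma_j,r\rangle$ depends only on $(X,A)$, so the law of total variance gives
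$$V_{jj}\ge\mu\big[q_{t+1,j}^2\operatorname{Var}(L\mid X,A)/\bar b\big]\ge\sigma^2 .$$
The constants in Theorem 1 do not depend on the references. Averaging its conclusion proves the coverage claim, and (1) gives the claim about deployed risk.

On $\mathcal E$, Lemma 2 and (7) bound every estimation error by $C\tau$. Lemma 3 and a Gaussian union bound give $|c^*|\le C\tau$. Since $\mathbb P(\mathcal E^c)\le C/t$, bound (5) follows. If (6) fails, (5) is trivial.

**Step 3: accuracy of the guesses.** Consider the rounds $m\le i<2m$, where $m$ is a power of two. They share a noise level $s=(K/m)^{1/6}$ and a pilot sample $P=(P_1,\dots,P_d)$ with $d=\lceil ms\rceil$. Let $\Upsilon$ consist of the seed, guesses and training records up to round $2m-1$.

The part of $\Upsilon$ before round $m$ is independent of $P$. By Step 1, the conditional law of each training record is determined by the earlier entries of $\Upsilon$. So only the guesses depend directly on $P$.

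Changing one pilot record moves each pilot average by at most $1/(\epsilon d)$. By the chain rule, the two resulting laws of $\Upsilon$ have Kullback–Leibler divergence at most $mK/(2\epsilon^2d^2s^2)$. Independence of the pilot records and convexity of the divergence then bound the mutual information:
$$I(P;\Upsilon)\le\sum_{l\le d}I(P_l;\Upsilon\mid P_{-l})\le\frac{mK}{2\epsilon^2ds^2}.$$

Let $\Gamma$ be the largest absolute error of the $K$ noiseless pilot averages in round $i$. It is a function of $(P,\Upsilon)$. Under the product of their marginal laws, Hoeffding's lemma gives $\mathbb Ee^{\epsilon^2d\Gamma^2}\le2K$. The Donsker–Varadhan inequality therefore yields
$$\epsilon^2d\,\mathbb E\Gamma^2\le I(P;\Upsilon)+\log(2K).$$
Since $d\ge ms$, $K/m=s^6$ and $ms^3\ge1$, we get $\mathbb E\Gamma^2\le Cs^2\log(2K)$. Write $\ell_i=(\ell(q_{i,j}))_j$. Adding the Gaussian noise gives
$$\mathbb E\|G_i-\ell_i\|_\infty\le C\sqrt{\log(2K)}\,(K/i)^{1/6}. \tag{19}$$

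**Step 4: counting interactions.** The pilot samples in the first $t$ rounds contain at most $CK^{1/6}t^{5/6}$ records. The other interactions number $2\sum_{i\le t}\mathbb EM_i$ in expectation. The bound $M_i\le1/\epsilon$ gives the first claim of (b).

For $\lambda$-Lipschitz rules,
$$M_i-1\le\frac\lambda\epsilon\Big(\min\{1,\|U_i-\ell_i\|_\infty\}+\|G_i-\ell_i\|_\infty\Big).$$
Summing (5) and (19) over rounds gives the second claim.

For threshold rules, fix $h>0$. We have $M_i=1$ unless some candidate's risk is within $h$ of $\alpha$, or one of $\|U_i-\ell_i\|_\infty$ and $\|G_i-\ell_i\|_\infty$ exceeds $h$. By (5) and (19), the last two events have probability tending to zero. Average over $i\le t$, let $t\to\infty$, and then let $h\downarrow0$. This gives the third claim. ∎
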